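\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Ic}{\mathcal{I}}
\newcommand{\Qc}{\mathcal{Q}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\dist}{dist}

\title{On the Curse of Memory in Trained Recurrent Neural Networks:\\ Divergence and Exact Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Linear recurrent neural networks (RNNs) approximate linear input-output relationships uniformly over bounded inputs, but they are trained by minimizing a mean squared loss. We determine how much of the approximation theory survives training. Suppose that inputs older than $t$ contribute at most $t^{-\omega}$ to the output. For every $\omega<1/2$ we construct a smooth target that networks of width $m$ can approximate with error $m^{-\omega+o(1)}$, while along a sequence of widths every global minimizer of the training loss has error nearly $m^{1/2-\omega}$. Thus perfect training can diverge as the network grows. Both the threshold $1/2$ and the growth exponent are optimal. More generally, for two scales of target classes we find the exact worst-case error exponent of trained networks, for every order of smoothness and every memory exponent. It has three regimes. The upper bounds rest on a width-independent estimate valid at all critical points of the loss, and on a law of diminishing returns for added neurons.
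\end{abstract}

\section{Introduction}

An approximation theorem says that a good network exists. An optimization theorem says how long it takes to make the loss small. To combine them, one must know that a network which minimizes the loss is good in the sense of the approximation theorem. This paper examines that step for linear RNNs.

We work in the framework of \citet{li2021}, where a target is a convolution with a kernel $\rho$. Their approximation theory measures the largest output error over bounded inputs, which is the $L^1$ error of the kernel. In this norm they prove universal approximation (their Theorem 4.1) and the rate $m^{-\alpha}$ for $\alpha$-smooth kernels with exponential decay (their Theorem 4.2). They also derive the width estimate $\mathcal O(\omega\epsilon^{-1/\omega})$ for kernels decaying like $t^{-1-\omega}$. Their optimization theory uses the mean squared error under white noise, which is the squared $L^2$ error of the kernel. Long memory makes both problems harder, and they call this the \emph{curse of memory}.

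On a bounded time interval the $L^2$ norm controls the $L^1$ norm. On the half-line it does not, so memory decides whether the two theories fit together. We ask how far the approximation results can be strengthened from ``some network'' to ``the network that minimizes the loss''. We obtain three results.
\begin{enumerate}
\item Universal approximation fails for trained networks. For memory exponent $\omega<1/2$, the error of all global minimizers can grow almost like $m^{1/2-\omega}$, on a fixed smooth target.
\item At any critical point of the loss, the uniform error is controlled by the loss and the memory of the target, with a constant independent of the width. This excludes divergence for smooth targets with $\omega>1/2$.
\item We find the exact worst-case exponent of trained networks. The rate $m^{-\alpha}$ for exponential memory survives training up to logarithms. For polynomial memory a power of $m$ can be lost, even under pointwise bounds on the kernel.
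\end{enumerate}
This form of the curse of memory is present with unlimited data and an optimizer that always succeeds.

\section{Related Work}

On the approximation side, the theory of \citet{li2021} has been complemented by inverse theorems \citep{li2022,wang2024}. For exact power-law kernels, \citet{song2026} shows that the best forecasting risk is $e^{-\Theta(\sqrt m)}$. On the optimization side, \citet{hardt2018} give conditions under which gradient descent minimizes the squared loss, and \citet{zucchet2024} study how long memory affects its landscape. These works do not address the uniform error of the minimizer of the squared loss as the width grows.

Minimizing that loss is the problem of best $H^2$ rational approximation, or $\mathcal H_2$ model reduction. Existence of minimizers and the interpolation conditions they satisfy are classical \citep{walsh1931,meier1967}; see \citet{by2009} for a Hardy space account. For functions with branch points, \citet{bsy2012} obtain $n$th-root asymptotics and convergence in capacity. Recent work gives lower bounds on the $H^2$ error \citep{baratchart2026} and compares best $L^2$ and $L^\infty$ approximants \citep{ackermann2025}. Bounds on the $L^1$ error of the kernel are known for other methods, such as balanced truncation \citep{glover1988}. We know of no earlier divergence example or sharp $L^1$ rate for $H^2$ minimizers on classes with polynomial memory.

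The closest analogue concerns a fixed orthonormal basis. Keeping the $m$ largest Fourier coefficients is optimal in $L^2$, but can lose a factor $\sqrt m$ in $L^1$ and can diverge there \citep{temlyakov1998,konyagin2003}. Our lower bounds take this mechanism as their starting point. Two things must be added: an RNN chooses its poles freely, and the example must respect a given memory decay. Our coefficients use the fact that thresholding a function with small spectral norm can produce one with large spectral norm, an idea we know from \citet{bruck1992}. The upper bounds use the principle that removing an inner factor preserves smoothness \citep{havin1971}, a degree reduction in the spirit of the Routh and Schur algorithms, and the rational step functions of \citet{newman1964}.

\section{Problem Formulation}

We consider scalar inputs and outputs. A target and a linear RNN of width $m$ are the functionals
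\[
H_t(\bm x)=\int_0^\infty \rho(u)x_{t-u}\,du,\qquad
\hat H_t(\bm x)=\int_0^\infty r(u)x_{t-u}\,du,\qquad r(t)=c^\top e^{Wt}U .
\]
Here $\rho\in L^1\cap L^2$ is real, $c,U\in\R^m$, and all eigenvalues of $W\in\R^{m\times m}$ have negative real part. Let $\Rc_m$ be the set of such kernels $r$. The \emph{uniform error} is
\[
\sup_t\sup_{\|\bm x\|_\infty\le1}|H_t(\bm x)-\hat H_t(\bm x)|=\|\rho-r\|_1 .
\]

\paragraph{Trained networks.}
With white noise inputs and an infinite horizon, the mean squared loss is $J=\|\rho-r\|_2^2$. This is the loss of \citet[Appendix C.1]{li2021}, before their restriction to diagonal $W$. Put
\[
J_m=\min_{r\in\Rc_m}\|\rho-r\|_2^2,\qquad
\Tc_m^\eta(\rho)=\{r\in\Rc_m:\|\rho-r\|_2^2\le(1+\eta)J_m\}.
\]
The minimum is attained (Appendix~\ref{app:prelim}). We call the elements of $\Tc_m(\rho)=\Tc_m^0(\rho)$ the \emph{trained networks} of width $m$.

\paragraph{Smoothness and memory.}
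The largest possible contribution of inputs older than $t$ is $\int_t^\infty|\rho|$. One can describe polynomial memory by bounding this integral, or by bounding the kernel pointwise. We treat both.

\begin{definition}
Let $\alpha\in\mathbb N_+$ and $\omega>0$. The \emph{integral class} $\Kc_{\rm I}$ and the \emph{pointwise class} $\Kc_{\rm P}$ consist of the $\rho\in C^\alpha[0,\infty)$ for which, respectively,
\[
\|\rho\|_{\rm I}=\max_{0\le k\le\alpha}\sup_{t\ge0}\,(1+t)^{\omega}\int_t^\infty|\rho^{(k)}|\le1,
\qquad
\|\rho\|_{\rm P}=\max_{0\le k\le\alpha}\sup_{t\ge0}\,(1+t)^{1+\omega}|\rho^{(k)}(t)|\le1 .
\]
We write $\Kc$ for either class and $\|\cdot\|_\Kc$ for its norm. Its \emph{energy exponents} are
\[
(a,b)=(\alpha-\tfrac12,\ \omega)\ \text{ for }\Kc_{\rm I},\qquad
(a,b)=(\alpha,\ \omega+\tfrac12)\ \text{ for }\Kc_{\rm P},\qquad s=\min\{a,b\}.
\]
\end{definition}

Both classes contain a multiple of $(1+t)^{-1-\omega}$. The numbers $a$ and $b$ measure smoothness and decay as seen by the loss. In particular,
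\begin{equation}\label{eq:tail}
\|\rho\|_{L^2(t,\infty)}\lesssim(1+t)^{-b}\qquad(\rho\in\Kc),
\end{equation}
where for $\Kc_{\rm I}$ we use $|\rho(t)|\le\int_t^\infty|\rho'|$. Throughout, $\lesssim$ hides constants that depend only on $\alpha$, $\omega$ and fixed auxiliary parameters. The symbol $\lessapprox$ also hides a fixed power of $\log m$, and $m\ge2$.

Our benchmark is the following refinement of the truncation estimate of \citet{li2021}. It is proved by standard methods in Appendix~\ref{app:bench}.

\begin{proposition}\label{prop:bench}
For $\rho\in\Kc$ we have $\inf_{r\in\Rc_m}\|\rho-r\|_1\lessapprox m^{-\min\{\alpha,\omega\}}$ and $J_m\lessapprox m^{-2s}$.
\end{proposition}

\section{Convergence Theory for Trained Networks}

By Proposition~\ref{prop:bench}, both the best uniform error and the optimal loss tend to zero for every $\omega>0$. Our first result shows that the networks achieving the second limit can be far from achieving the first. The proof is in Appendix~\ref{app:div}.

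\begin{theorem}[Divergence of trained networks]\label{thm:div}
Let $\omega,\epsilon>0$. There are $\eta>0$ and $\rho\in C^\infty[0,\infty)$ with
\[
\int_t^\infty|\rho^{(k)}|\le(1+t)^{-\omega}\qquad\text{for all }t\ge0\text{ and all }k\ge0,
\]
such that, for infinitely many $m$, every $r\in\Tc_m^\eta(\rho)$ satisfies
\[
\|\rho-r\|_1\ge m^{1/2-\omega-\epsilon}.
\]
\end{theorem}

The target is a sum of blocks. Each block consists of slowly damped oscillations with equally spaced frequencies and positive amplitudes. They interfere to form a few sharp pulses, so the block has small $L^1$ norm. The amplitudes are slightly larger at frequencies indexed by quadratic residues. We show that a network of the right width must fit these oscillations and leave the others, wherever it puts its poles. The selected oscillations no longer cancel between the pulses, and the error spreads over the whole duration of the block.

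The next result limits how far an error can spread. It requires only stationarity, so it applies to every critical point at which a gradient method may stop. The proof is in Appendix~\ref{app:crit}.

\begin{theorem}[Uniform error at critical points]\label{thm:crit}
There is an absolute constant $C$ with the following property. For any target, any width, and any critical point $(c,W,U)$ of the loss, with kernel $r$ and loss value $J$,
\[
\|\rho-r\|_1\le C\int_0^\infty\min\bigl\{\sqrt J,\ \|\rho\|_{L^2(t,\infty)}\bigr\}\frac{dt}{\sqrt t}.
\]
In particular, if $\rho\in\Kc$ and $b>1/2$, then $\|\rho-r\|_1\lesssim J^{(2b-1)/(4b)}$.
\end{theorem}

No bound on the weights or on the stability margin is assumed. Stationarity cannot be dropped: adding $\delta^{3/4}e^{-\delta t}$ to a network changes its kernel by $\mathcal O(\delta^{1/4})$ in $L^2$ and by $\delta^{-1/4}$ in $L^1$.

\paragraph{The curse of memory in trained networks.}
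Together, the two theorems locate a threshold for $\Kc_{\rm I}$. If $\omega>1/2$, any sequence of critical points with vanishing loss converges uniformly over bounded inputs. If $\omega<1/2$, even global minimizers can diverge. The target of Theorem~\ref{thm:div} maps inputs bounded by $1$ to outputs bounded by $1$, yet its trained networks produce arbitrarily large outputs on such inputs. More smoothness does not help, and the effect persists for approximate minimizers.

\section{Fine-grained Analysis of Rates}

We now determine the worst-case error of trained networks,
\[
\mathcal E_m(\Kc)=\sup_{\rho\in\Kc}\ \sup_{r\in\Tc_m(\rho)}\|\rho-r\|_1 .
\]
The proofs for this section are in Appendix~\ref{app:rates}.

\begin{theorem}[Exact rates of trained networks]\label{thm:rates}
Let $\Kc$ have energy exponents $(a,b)$, and set
\[
\kappa=\begin{cases}
b-\frac12, & b\le a,\\[2pt]
\dfrac{(2a+1)(2b-1)}{4b+2}, & a<b<2a+\frac12,\\[6pt]
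a, & b\ge2a+\frac12 .
\end{cases}
\]
For every $\epsilon>0$ and all sufficiently large $m$,
\[
m^{-\kappa-\epsilon}\le\mathcal E_m(\Kc)\lessapprox m^{-\kappa}.
\]
Moreover, there is $\eta=\eta(\epsilon)>0$ such that, for each large $m$, some $\rho\in\Kc$ satisfies $\|\rho-r\|_1\ge m^{-\kappa-\epsilon}$ for all $r\in\Tc_m^\eta(\rho)$.
\end{theorem}

In terms of $\alpha$ and $\omega$, the exponent $\kappa$ is as follows.
\begin{center}
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{c|ccc|c}
 & $\omega\le\alpha-\frac12$ & intermediate $\omega$ & large $\omega$ & benchmark\\ \hline
$\Kc_{\rm I}$ & $\omega-\frac12$ & $\frac{\alpha(2\omega-1)}{2\omega+1}$ & $\alpha-\frac12$ for $\omega\ge2\alpha-\frac12$ & $\min\{\alpha,\omega\}$\\
$\Kc_{\rm P}$ & $\omega$ & $\frac{\omega(2\alpha+1)}{2\omega+2}$ & $\alpha$ for $\omega\ge2\alpha$ & $\min\{\alpha,\omega\}$
\end{tabular}
\end{center}

The intermediate regime comes from competition between short and long times. A target in $\Kc$ can carry $m$ fast oscillations on $[0,1]$, each of energy $m^{-2a-1}$. It can also carry $T$ slow oscillations on $[0,T]$, each of energy $T^{-2b-1}$. Training ranks oscillations by energy. When $T$ slightly exceeds $m^{(2a+1)/(2b+1)}$, all neurons go to the fast ones. This leaves a uniform error $T^{1/2-b}$ that only $T\ll m$ neurons would have removed.

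To show that nothing worse happens, we must prove that a minimizer leaves no oscillation of energy much above $m^{-2s-1}$. For an orthonormal basis this follows by sorting coefficients, which makes the optimal loss convex in $m$. For free poles we prove the following substitute.

\begin{proposition}[Diminishing returns]\label{prop:returns}
Let $b>1/2$ and fix $A>0$. For $\rho\in\Kc$ and $n\ge2$,
\[
J_{n-1}-J_n\lesssim\frac{\log^2n}{n}\,J_{\lfloor n/2\rfloor}+n^{-A}.
\]
\end{proposition}

\paragraph{Which approximation rates survive training.}
The exponentially decaying targets of \citet[Theorem 4.2]{li2021} lie in a multiple of $\Kc_{\rm P}$ with $\omega=2\alpha$. Hence every trained network achieves their rate $m^{-\alpha}$, up to logarithms. On $\Kc_{\rm P}$, training falls polynomially short of the benchmark exactly when $\alpha-\frac12<\omega<2\alpha$. For example, for $|\rho|,|\rho'|\le(1+t)^{-2}$, error $m^{-1+o(1)}$ is achievable, while training gives $m^{-3/4+o(1)}$ in the worst case. On $\Kc_{\rm I}$, training always loses at least $m^{1/2-o(1)}$. The upper bound also shows that the growth exponent in Theorem~\ref{thm:div} is optimal.

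\section{Conclusion}

We have determined how far the approximation theory of linear RNNs extends to the networks that minimize the white noise loss. The rate for exponential memory extends, rates for polynomial memory change by explicit powers, and universal approximation fails.

The rates are sharp up to factors $m^{o(1)}$, so convergence on $\Kc_{\rm I}$ at exactly $\omega=1/2$ remains undecided. Our upper bounds use scalar inputs. Our lower bounds concern networks that may have complex eigenvalues, and we do not claim that a particular algorithm reaches their minimizers. It would be useful to know which penalties or input distributions restore the benchmark rate.

\appendix

\section{Preliminaries and the Approximation Benchmark}

\subsection{Networks and Blaschke Products}\label{app:prelim}

We collect standard facts about the Hardy space of $\mathbb C_+=\{\re z>0\}$. Write $\|\cdot\|$ for the norm of complex $L^2(0,\infty)$ and $\Lc$ for the Laplace transform. For $v$ bounded and analytic on $\mathbb C_+$, define the causal operator $M_v$ by $\Lc(M_vu)=v\,\Lc u$. Then
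\begin{equation}\label{eq:toeplitz}
\|M_v^*u\|^2\le\frac1{2\pi}\int_\R|v(iy)|^2|\Lc u(iy)|^2\,dy .
\end{equation}
The operators $M_v^*$ commute with one another. They include the shifts $S_tu=u(t+\cdot)$.

For a polynomial $q$, put $\tilde q(z)=q(-z)$. By a \emph{Blaschke product} we mean $B=\tilde q/q$, where $q$ is real and has no zeros in $\re z\ge0$. Its degree is $\deg q$. The operator $M_B$ is an isometry. The space $K_B=\ker M_B^*$ consists of the functions with transform $p/q$, $\deg p<\deg q$, and $I-M_BM_B^*$ is the orthogonal projection onto it. Commutation with shifts gives
\begin{equation}\label{eq:shift}
\|S_tM_B^*u\|\le\|S_tu\|.
\end{equation}
The set $\Rc_m$ consists of the real functions lying in some $K_B$ with $\deg B\le m$. Therefore
\begin{equation}\label{eq:Jm}
J_m=\min_{\deg B\le m}\|M_B^*\rho\|^2 .
\end{equation}

For $z\in\mathbb C_+$, the unit vector $k_z(t)=\sqrt{2\re z}\,e^{-\bar zt}$ satisfies
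\[
\ip u{k_z}=\sqrt{2\re z}\,\Lc u(z),\qquad M_v^*k_z=\overline{v(z)}\,k_z .
\]
With $\dist$ denoting hyperbolic distance,
\begin{equation}\label{eq:hyp}
1-\Bigl|\frac{z-\zeta}{z+\bar\zeta}\Bigr|^2=|\ip{k_z}{k_\zeta}|^2
=\frac{4\re z\re\zeta}{|z+\bar\zeta|^2}=\sech^2\frac{\dist(z,\zeta)}2 .
\end{equation}
Since $|B(z)|$ is the product of $|z-\zeta|/|z+\bar\zeta|$ over the zeros of $B$, counted with multiplicity,
\begin{equation}\label{eq:union}
1-|B(z)|^2\le\sum_{B(\zeta)=0}|\ip{k_z}{k_\zeta}|^2 .
\end{equation}

Finally, any sequence of Blaschke products of degree at most $m$ has a subsequence converging locally uniformly to $\pm B$ with $\deg B\le m$. The adjoint multipliers then converge on each $k_z$, hence strongly. So the minimum in \eqref{eq:Jm} is attained.

\subsection{Proof of Proposition~\ref{prop:bench}}\label{app:bench}

Extend $\rho$ to a $C^\alpha$ function on $[-1,\infty)$ by a reflection $\rho(-t)=\sum_{l=1}^{\alpha+1}c_l\rho(lt)$. Take a smooth partition of unity $\{\psi_T\}_{T=1,2,4,\dots}$ on $[0,\infty)$ with uniformly bounded derivatives up to order $\alpha$. Here $\psi_1$ is supported in $[-1,2]$ and the other $\psi_T$ in $[T/2,2T]$. The function $u_T=e^{t/T}\psi_T\rho$ satisfies $\|u_T^{(\alpha)}\|_1\lesssim T^{-\omega}$. For $\Kc_{\rm P}$ it also satisfies $\|u_T^{(\alpha)}\|_2\lesssim T^{-b}$.

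Fix $n\ge2$ and put $L=3+\alpha\log n$. Let $u_T^\circ$ be the periodization of $u_T$ with period $LT$. For $t\ge0$,
\[
e^{-t/T}u_T^\circ(t)=\sum_{l\ge0}e^{-lL}(\psi_T\rho)(t-lLT).
\]
This differs from $\psi_T\rho$ by $\mathcal O(n^{-\alpha})$ in both $L^1$ and $L^2$.

Approximate $u_T^\circ$ by a real trigonometric polynomial $Q_T$ of the same period and degree $\lceil Ln\rceil$. Jackson's theorem gives a choice with $L^1$ error $\lesssim T^{-\omega}(T/n)^\alpha$ per period. Alternatively, the Fourier partial sum has $L^2$ error $\lesssim T^{-b}(T/n)^a$ per period. For $\Kc_{\rm P}$ this is Parseval's identity. For $\Kc_{\rm I}$ it follows because the $j$th coefficient is $\lesssim(LT)^{\alpha-1}|j|^{-\alpha}T^{-\omega}$.

The kernel $\sum_{T\le n}e^{-t/T}Q_T$ has width $\mathcal O(n\log^2n)$, and the omitted part of $\rho$ is supported in $[n/2,\infty)$. Summing over $T$, the two choices give errors $\lesssim n^{-\min\{\alpha,\omega\}}\log n$ in $L^1$ and $\lesssim n^{-s}\log n$ in $L^2$. Take $n\asymp m/\log^2m$. \qed

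\section{Divergence of Trained Networks}\label{app:div}

We first show that, for well separated oscillations, training selects the largest ones. We then build blocks for which this selection is harmful, and finally add the blocks up.

\subsection{Training Selects the Largest Oscillations}

\begin{lemma}\label{lem:select}
Let $0<\eta\le1/10$ and $0<\delta\le1$. Let $Z\subset\mathbb C_+$ be a finite set of sites, closed under conjugation, with
\begin{equation}\label{eq:sep}
\sum_{z'\in Z\setminus\{z\}}|\ip{k_z}{k_{z'}}|\le\eta\qquad(z\in Z).
\end{equation}
Let $c_z=c_{\bar z}$ be real. Suppose $Z=Z_0\sqcup Z_1$, where $|c_z|=3$ on $Z_1$ and $|c_z|\le3-\delta$ on $Z_0$, and let $n=|Z_0|\ge1$. Consider
\[
\rho=r_0+\sum_{z\in Z}c_zk_z+\rho_1 ,
\]
where $r_0,\rho_1$ are real, $r_0\in K_{B_0}$, and
\begin{equation}\label{eq:background}
n_0:=\deg B_0\le\eta n,\qquad\sum_{z\in Z}(1-|B_0(z)|^2)\le\eta^2,\qquad\|\rho_1\|\le\eta\sqrt n .
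\end{equation}
Let $m=|Z_1|+n_0$. Then, with an absolute constant $C$, every $r\in\Tc_m^\eta(\rho)$ satisfies
\[
\sum_{z\in Z}\bigl|\ip{\rho-r}{k_z}-c_z\bm1_{Z_0}(z)\bigr|^2\le C\eta n/\delta .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:sep}, the Gram matrix of $\{k_z\}$ is within $\eta$ of the identity in operator norm. Put $\Sigma=\sum_{Z_0}c_z^2\le9n$. The competitor $r_0+\sum_{Z_1}c_zk_z$ shows that $J_m\le\Sigma+C\eta n$.

Choose $B$ with $r\in K_B$ and $\deg B\le m$, and put $h=M_B^*\rho$. Then $\rho-r=M_Bh+u$ is an orthogonal sum with $u\in K_B$. Since $\|h\|^2\ge J_m$,
\begin{equation}\label{eq:hu}
\|h\|^2\le\Sigma+C\eta n,\qquad\|u\|^2\le C\eta n .
\end{equation}
Set $\Theta=BB_0$ and $x_z=|\Theta(z)|^2$. As $M_\Theta^*r_0=0$, we have
$\sum c_z\overline{\Theta(z)}k_z=M_{B_0}^*h-M_\Theta^*\rho_1$. Hence
\begin{equation}\label{eq:energy}
\sum_zc_z^2x_z\le\Sigma+C\eta n .
\end{equation}

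(i) \emph{Counting zeros.} Assign each zero of $\Theta$ to a hyperbolically nearest site. Let $V$ be the set of sites that receive no zero. At every other site, call one assigned zero primary and the rest extra. Since $\deg\Theta\le|Z_1|+2n_0$, we have $|V|\ge n-2n_0$. The number of extra zeros is at most $|V|-n+2n_0\le|V|$.

If $\zeta$ is assigned to $z'\ne z$, then $\dist(z,\zeta)\ge\dist(z,z')/2$. By \eqref{eq:hyp} and the inequality $\sech^2(x/2)\le2\sech x$,
\[
|\ip{k_z}{k_\zeta}|^2\le2|\ip{k_z}{k_{z'}}| .
\]
Now sum \eqref{eq:union}, applied to $\Theta$, over $z\in V$. The primary zeros contribute at most $2\eta$ for each $z$. Each extra zero contributes at most $2\eta$ in total. Thus $\sum_V(1-x_z)\le4\eta|V|$, and
\begin{equation}\label{eq:count}
\sum_zx_z\ge(1-4\eta)|V|\ge(1-6\eta)n .
\end{equation}

(ii) \emph{Identifying the fitted sites.} Subtract $\tau=9-\delta$ times \eqref{eq:count} from \eqref{eq:energy}. This gives
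\[
\sum_{Z_1}(9-\tau)x_z+\sum_{Z_0}(\tau-c_z^2)(1-x_z)\le C\eta n .
\]
All the weights $9-\tau$ and $\tau-c_z^2$ are at least $\delta$. Also $0\le|B(z)|^2-x_z\le1-|B_0(z)|^2$. Hence
\begin{equation}\label{eq:indicator}
\sum_z\bigl||B(z)|^2-\bm1_{Z_0}(z)\bigr|\le C\eta n/\delta,\qquad\sum_zc_z^2|B(z)|^2\le Cn .
\end{equation}

(iii) \emph{Coefficients of the error.} We have
\[
h=\sum_zc_z\overline{B(z)}k_z+M_B^*r_0+M_B^*\rho_1 .
\]
By \eqref{eq:background}, \eqref{eq:hu} and \eqref{eq:indicator}, $\|M_B^*r_0\|^2\le Cn$. This function lies in $K_{B_0}$, and the projection of $k_z$ onto $K_{B_0}$ has squared norm $1-|B_0(z)|^2$. So $\sum_z|\ip{M_B^*r_0}{k_z}|^2\le C\eta^2n$. With the Gram matrix bound for the other two terms,
\[
\sum_z|\ip h{k_z}-c_z\overline{B(z)}|^2\le C\eta^2n .
\]
Finally, $\ip{\rho-r}{k_z}=B(z)\ip h{k_z}+\ip u{k_z}$. The claim follows from \eqref{eq:hu} and \eqref{eq:indicator}.
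\end{proof}

\subsection{Blocks Built from Quadratic Residues}

Fix an integer $D\ge2$. Constants may now depend on $D$. Given a large $N_0$, choose distinct odd primes $p_1,\dots,p_D\in[N_0^{1/D}/2,N_0^{1/D}]$. Their product $N$ satisfies $2^{-D}N_0\le N\le N_0$. Let $\chi_i$ be the Legendre symbol modulo $p_i$, and define
\[
\chi=\prod_{i=1}^D\chi_i,\qquad
\Ic=\{N<j\le2N:\gcd(j,N)=1\},\qquad
\gamma_j=2+\frac1D\sum_{i=1}^D\chi_i(j).
\]
Let $\Qc\subset\Ic$ be the set on which all $\chi_i$ equal $1$. Then $\gamma_j=3$ on $\Qc$, and $1\le\gamma_j\le3-2/D$ on $\Ic\setminus\Qc$. By the Chinese remainder theorem, the $\chi_i$ are independent uniform signs on $\Ic$. In particular $|\Qc|=2^{-D}|\Ic|\ge3^{-D}N$.

Put $\sigma_j=1$ for the integral class and $\sigma_j=\chi(j)$ for the pointwise class. For $T,\Lambda\ge1$, define the \emph{block}
\[
\beta(t)=\sum_{j\in\Ic}\sigma_j\gamma_j(k_{z_j}+k_{\bar z_j})(t)=\sqrt{8/T}\,e^{-t/T}Q(\Lambda t/T),\qquad z_j=\frac{1+i\Lambda j}T,
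\]
where $Q(\theta)=\sum_\Ic\sigma_j\gamma_j\cos j\theta$. For any distinct integers $j,j'$, \eqref{eq:hyp} gives
\begin{equation}\label{eq:lattice}
|\ip{k_{z_j}}{k_{z_{j'}}}|\le\frac2{\Lambda|j-j'|}.
\end{equation}

\begin{lemma}\label{lem:norms}
The polynomial $X(\theta)=\sum_\Ic\chi(j)e^{ij\theta}$ satisfies $\|X\|_\infty\lesssim\sqrt N\log N$. Moreover,
\[
\|Q\|_{L^1(0,2\pi)}\lesssim N^{1/(2D)}\log N\quad\text{if }\sigma=1,\qquad
\|Q\|_\infty\lesssim N^{1/2+1/(2D)}\log N\quad\text{if }\sigma=\chi .
\]
\end{lemma}

\begin{proof}
Let $\mathcal D(\theta)=\sum_{N<j\le2N}e^{ij\theta}$. It has $L^1$ norm $\mathcal O(\log N)$, and $\sum_{l=1}^N|\mathcal D(\theta+2\pi l/N)|\lesssim N\log N$. By the evaluation of Gauss sums, the discrete Fourier coefficients of $\chi_i$ and $\chi$ have modulus at most $p_i^{-1/2}$ and $N^{-1/2}$, respectively. Expanding $\chi$ gives the bound on $X$, as in the P\'olya--Vinogradov inequality.

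Multiplying the coefficients of a trigonometric polynomial by $\gamma_j$ produces a combination of its translates. The total weight is at most $2+\max_i\sqrt{p_i}\lesssim N^{1/(2D)}$. Likewise, deleting the multiples of $p_i$ has total weight at most $2$. The polynomial $Q$ is the real part of the result of applying these operations to $\mathcal D$ or to $X$.
\end{proof}

To convert these into class norms, let $P$ be any real trigonometric polynomial of degree at most $N'$, and let $u(t)=T^{-1/2}e^{-t/T}P(\Lambda t/T)$. Differentiating $u$ replaces $P$ by $(\Lambda P'-P)/T$. Bernstein's inequality in $L^1$ and $L^\infty$ therefore gives
\begin{equation}\label{eq:classnorm}
\|u\|_{\rm I}\lesssim T^{\omega+1/2}\Omega^\alpha\|P\|_{L^1(0,2\pi)},\qquad
\|u\|_{\rm P}\lesssim T^{\omega+1/2}\Omega^\alpha\|P\|_\infty,
\end{equation}
where $\Omega=\max\{1,(1+\Lambda N')/T\}$. Here the constants depend only on $\omega$.

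\begin{lemma}\label{lem:test}
There is $\eta_D>0$ with the following property. Suppose the hypotheses of Lemma~\ref{lem:select} hold with $\eta=\eta_D$ and $\delta=2/D$. Suppose also that $\sum_Zc_zk_z$ is a block plus, possibly, terms at further sites with $|c_z|=3$. Then every $r\in\Tc_m^{\eta_D}(\rho)$ satisfies
\[
\|\rho-r\|_1\gtrsim\sqrt{NT}/\log N .
\]
\end{lemma}

\begin{proof}
Test against $\xi=\sum_\Ic\chi(j)(k_{z_j}+k_{\bar z_j})$. Lemma~\ref{lem:norms} gives $\|\xi\|_\infty\lesssim\sqrt{N/T}\log N$. Since $n\le2N$, Lemma~\ref{lem:select} and the Cauchy--Schwarz inequality give
\[
\Bigl|\ip{\rho-r}\xi-2\sum_{\Ic\setminus\Qc}\chi(j)\sigma_j\gamma_j\Bigr|\le C\sqrt{\eta D}\,N .
\]
If $\sigma=\chi$, the sum is at least $|\Ic\setminus\Qc|\ge3|\Qc|$. If $\sigma=1$, independence and $D\ge2$ give $\sum_\Ic\chi(j)\gamma_j=0$, so the sum equals $-3|\Qc|$. For small $\eta_D$ we obtain $|\ip{\rho-r}\xi|\ge3^{-D}N$. Divide by $\|\xi\|_\infty$.
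\end{proof}

\subsection{Proof of Theorem~\ref{thm:div}}

Choose $D\ge2$ with $1/D<\epsilon$, and let $\eta=\eta_D$. For a rapidly increasing sequence $N_l$, let $\beta_l$ be the block with $\sigma=1$, $N=N_l$, $\Lambda=\log^2N$ and $T=3\Lambda N$. Define
\[
\rho=\sum_{l\ge1}w_l\beta_l,\qquad w_l=N_l^{-\omega-1/2-1/D}.
\]
For these blocks $\Omega=1$. By \eqref{eq:classnorm} and Lemma~\ref{lem:norms}, $\|w_l\beta_l\|_{\rm I}\le2^{-l}$ for all $\alpha$ simultaneously, once $N_l$ is large. This gives the smoothness and decay of $\rho$.

We apply Lemma~\ref{lem:test} to $\rho/w_l$, with $Z$ the sites of $\beta_l$. The earlier blocks form $r_0$, their sites are the zeros of $B_0$, and the later blocks form $\rho_1$. By \eqref{eq:lattice}, the sums in \eqref{eq:sep} are $\mathcal O(1/\log N)$. The product $B_0$ is fixed before $N=N_l$ is chosen. Hence $n_0\le\eta n$ for large $N$, and \eqref{eq:hyp} and \eqref{eq:union} give
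\[
\sum_{z\in Z}(1-|B_0(z)|^2)\le C(B_0)\,N/T\longrightarrow0\qquad(N\to\infty).
\]
Finally, $\|w_i\beta_i\|\lesssim N_i^{-\omega}$. So we may also require $\|w_i\beta_i\|\le2^{-i}\eta w_{i-1}$ for $i\ge2$, which gives $\|\rho_1\|\le\eta$. All hypotheses can thus be met by choosing the $N_l$ inductively.

At the width $m_l=2|\Qc|+n_0\asymp N_l$, every $r\in\Tc_{m_l}^\eta(\rho)$ therefore satisfies
\[
\|\rho-r\|_1\gtrsim w_l\sqrt{NT}/\log N\gtrsim m_l^{1/2-\omega-1/D}.
\]
For large $l$ this exceeds $m_l^{1/2-\omega-\epsilon}$. \qed

\section{Uniform Error at Critical Points}\label{app:crit}

Let $r$ be the kernel of a critical point. Write $\Lc r=p/q$ in lowest terms, with $q=1$ if $r=0$. Set
\[
B=\tilde q/q,\qquad f=\rho-r,\qquad h=M_B^*\rho,\qquad g=M_B^*h,
\]
and let $F,H,G$ be the Laplace transforms of $f,h,g$. The first lemma is the classical optimality condition of \citet{meier1967}.

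\begin{lemma}\label{lem:ML}
We have $F=BH=B^2G$. In particular $\|h\|^2=J$.
\end{lemma}

\begin{proof}
In a Kalman decomposition, the kernel of the network is that of a minimal diagonal block, and this stays true when that block is perturbed. Putting the block in companion form shows that the loss is stationary under all perturbations $\delta p,\delta q$ of degree less than $\deg q$. These change $\Lc r$ by $(q\,\delta p-p\,\delta q)/q^2$ to first order. Since $p,q$ are coprime, the numerators range over all real polynomials of degree less than $2\deg q$. Thus $f\perp K_{B^2}$. As $r\in K_B\subset K_{B^2}$, it is the projection of $\rho$ onto both spaces, which is the claim.
\end{proof}

By \eqref{eq:shift}, $h$ and $g$ inherit the decay of $\rho$. Multiplication by $B$ can in general delay a function arbitrarily. The next lemma shows that the delay from $h$ to $f$ is controlled, because the same multiplication takes $g$ to $h$.

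\begin{lemma}\label{lem:inherit}
For every $T>0$,
\begin{equation}\label{eq:inherit}
\int_0^\infty\frac{t^2}{t^2+T^2}f(t)^2\,dt\le9\int_0^\infty\frac{t^2}{t^2+T^2}h(t)^2\,dt .
\end{equation}
Consequently, with $T,T'$ ranging over $2^{\mathbb Z}$ and with absolute constants,
\begin{align}
\|f\|_{L^2(T,2T)}&\lesssim\sum_{T'}\min\{1,T'/T\}\,\|h\|_{L^2(T',2T')},\label{eq:dyadic}\\
\|f\|_1&\lesssim\sum_T\sqrt T\,\|h\|_{L^2(T,2T)} .\label{eq:L1}
\end{align}
\end{lemma}

\begin{proof}
On the imaginary axis, let a subscript $+$ denote evaluation at $i(y+\delta)$ instead of $iy$. Lemma~\ref{lem:ML} gives the identity
\[
F_+-F=(B_++B)(H_+-H)-BB_+(G_+-G).
\]
Since $|B|=1$ there, Plancherel's theorem yields
\[
\|(e^{-i\delta t}-1)f\|\le2\|(e^{-i\delta t}-1)h\|+\|(e^{-i\delta t}-1)g\| .
\]
Take the $L^2$ norm in $\delta>0$ with density $Te^{-T\delta}$. The average of $|e^{-i\delta t}-1|^2$ is $2t^2/(t^2+T^2)$. This weight increases with $t$, and $\|S_tg\|\le\|S_th\|$ for all $t$. So the weighted norm of $g$ is at most that of $h$, proving \eqref{eq:inherit}.

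Splitting the right side of \eqref{eq:inherit} into dyadic intervals gives \eqref{eq:dyadic}. For \eqref{eq:L1}, use $\|f\|_1\le\sum_T\sqrt T\|f\|_{L^2(T,2T)}$ and $\sum_T\sqrt T\min\{1,T'/T\}\lesssim\sqrt{T'}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:crit}]
By Lemma~\ref{lem:ML} and \eqref{eq:shift}, $\|h\|_{L^2(T,2T)}\le\min\{\sqrt J,\|S_T\rho\|\}$. The right side is nonincreasing in $T$. So the sum in \eqref{eq:L1} is at most a constant times the stated integral. For the last assertion, use \eqref{eq:tail} and split the integral at $t=J^{-1/(2b)}$.
\end{proof}

\section{Exact Rates}\label{app:rates}

\subsection{The Lower Bound in Theorem~\ref{thm:rates}}

Choose $D\ge2$ with $1/D<\epsilon$, and put $\Lambda=\log^2m$. We use one block, together with padding on a second time scale $T'$. The parameters are as follows.
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{l|ccc}
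 & $N_0$ & $T$ & $T'$\\ \hline
$b\le a$ & $m$ & $N$ & $N$\\
$a<b<2a+\frac12$ & $m^{(2a+1)/(2b+1)}$ & $N$ & $1$\\
$b\ge2a+\frac12$ & $m$ & $1$ & $1$
\end{tabular}
\end{center}
In all cases $N\le m$, so $l=\lfloor m/2\rfloor-|\Qc|\ge0$.

Add the $l$ pairs of sites $(1\pm i\Lambda(4m+j))/T'$, $1\le j\le l$, with coefficients $3\varepsilon_j$. For $\Kc_{\rm I}$ take $\varepsilon_j=1$, so that the associated trigonometric polynomial has $L^1$ norm $\mathcal O(\log m)$. For $\Kc_{\rm P}$ take the Rudin--Shapiro signs, which satisfy $|\sum_{j\le l}\varepsilon_je^{ij\theta}|\le5\sqrt l$ \citep{rudin1959}. If $m$ is odd, also add the real site $1/T$ with coefficient $3$.

Let $\rho=\sum_Zc_zk_z$ be the resulting target. It has $|Z_1|=m$ and $|Z|\le3m$. If $T=T'$, all sites lie on one lattice and \eqref{eq:lattice} applies. In the middle case it applies to each of the two lattices. There the padding sites have imaginary parts of modulus at least $4\Lambda m$, and the others at most $2\Lambda$. So inner products between the two groups are at most $1/(\Lambda m)$. In all cases the sums in \eqref{eq:sep} are $\mathcal O(1/\log m)$. Thus, for large $m$, Lemma~\ref{lem:test} applies with $r_0=\rho_1=0$ and $B_0=1$.

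For either class, \eqref{eq:classnorm} and Lemma~\ref{lem:norms} give
\[
\|\rho\|_\Kc\lessapprox m^{1/(2D)}\,T^{b+1/2}(N/T)^{a+1/2}+(T')^{b+1/2}(m/T')^{a+1/2}
\lesssim m^{s+1/2+1/(2D)} .
\]
In each row of the table, $\sqrt{NT}\,m^{-s-1/2}\asymp m^{-\kappa}$. Hence, for the normalized target $\rho/\|\rho\|_\Kc$, every element of $\Tc_m^{\eta_D}$ has uniform error $\gtrapprox m^{-\kappa-1/(2D)}$. This exceeds $m^{-\kappa-\epsilon}$ for large $m$. \qed

\subsection{Proof of Proposition~\ref{prop:returns}}

We remove one neuron from the optimal network of width $n$. The change will be invisible to the part of $\rho$ captured at width $n/2$, and concentrated on frequencies that carry little of the remaining error.

We may assume that $n$ is large. Let $B_0=\tilde q_0/q_0$ and $B_1=\tilde q_1/q_1$ attain $J_{\lfloor n/2\rfloor}$ and $J_n$ in \eqref{eq:Jm}. We may assume $\deg q_1=n$, since otherwise $J_{n-1}=J_n$. Put $h_j=M_{B_j}^*\rho$ and
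\[
d\nu=\frac{|\Lc h_0(iy)|^2+|\Lc h_1(iy)|^2}{2\pi}\,dy,\qquad d\mu=\frac{dy}{\pi(1+y^2)} .
\]
Then $\nu(\R)\le2J_{\lfloor n/2\rfloor}$.

\medskip\noindent\textbf{(1) Regularity of $\nu$.}
For $Y>0$, let $A_Y=M^*_{Y/(z+Y)}$, that is, $A_Yu(t)=\int_0^\infty Ye^{-Yx}u(t+x)\,dx$. Integration by parts and Young's inequality give
\begin{equation}\label{eq:AY}
(I-A_Y)u=-Y^{-1}A_Yu',\qquad\|A_Yu\|\le\min\{\|u\|_2,\sqrt Y\|u\|_1\}.
\end{equation}
By commutation, and since $\|\rho'\|_1\lesssim1$,
\[
\frac1{2\pi}\int\frac{y^2}{y^2+Y^2}|\Lc h_j(iy)|^2dy=\re\ip{(I-A_Y)h_j}{h_j}\le\|(I-A_Y)\rho\|\,\|\rho\|\lesssim Y^{-1/2}.
\]
Also $|\Lc h_j|\le\|h_j\|_1\lesssim1$, by \eqref{eq:tail}, \eqref{eq:shift} and $b>1/2$. For $0\le\varphi\le1$ and $Y\ge1$, it follows that $\int\varphi\,d\nu\lesssim Y^2\int\varphi\,d\mu+Y^{-1/2}$. Optimizing $Y$ gives
\begin{equation}\label{eq:numu}
\int\varphi\,d\nu\lesssim\Bigl(\int\varphi\,d\mu\Bigr)^{1/5}.
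\end{equation}

\medskip\noindent\textbf{(2) Reducing the degree.}
Let $n'=\lceil n/2\rceil-1$. Let $P$ be a real even polynomial of degree at most $2n'$ that is positive on $i\R$. Consider the linear map $p\mapsto p\tilde q_1+\tilde pq_1$, from real polynomials of degree less than $n$ to real even polynomials of degree at most $2n-2$. It is injective because $q_1$ and $\tilde q_1$ are coprime, and both spaces have dimension $n$. So we can solve
\[
p\tilde q_1+\tilde pq_1=2q_0\tilde q_0P .
\]
The function $\Phi=p/q_1$ vanishes at infinity, and $\re\Phi=|q_0|^2P/|q_1|^2>0$ on $i\R$. Hence $\re\Phi>0$ in $\re z\ge0$, and $\tilde p/p$ is a Blaschke product of degree less than $n$. It satisfies
\[
\tilde p/p=B_0v-B_1,\qquad v=\frac{2q_0^2P}{pq_1},\qquad|v|=\frac{2\re\Phi}{|\Phi|}\le2\quad\text{on }i\R .
\]
In particular, the rational function $v$ is bounded and analytic on $\mathbb C_+$. By \eqref{eq:Jm}, \eqref{eq:toeplitz} and Plancherel's theorem,
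\begin{equation}\label{eq:remove}
J_{n-1}\le\|M_v^*h_0-h_1\|^2\le J_n+3\int|v|\,d\nu .
\end{equation}

The Poisson formula gives $\Phi(1)=\int\re\Phi\,d\mu$. A positive harmonic function dominates the Poisson integral of its boundary values, so $\int\re(1/\Phi)\,d\mu\le1/\Phi(1)$. Since $|v|^2=4\re\Phi\,\re(1/\Phi)$, the Cauchy--Schwarz inequality gives, for measurable $E\subset\R$,
\begin{equation}\label{eq:leak}
\int_E|v|\,d\mu\le2\Bigl(\int_E\re\Phi\,d\mu\Big/\int_\R\re\Phi\,d\mu\Bigr)^{1/2}.
\end{equation}
It remains to choose $P$ so that $\re\Phi$ is concentrated on a set of small $\nu$-measure.

\medskip\noindent\textbf{(3) Localization.}
Use the coordinate $x=1/(1+y^2)\in(0,1]$. Let $L=\lceil C_1\log n\rceil$, with $C_1$ large in terms of $A$, and let $\ell=\lfloor n'/(2L(L+1))\rfloor\gtrsim n/\log^2n$. Choose $0=x_0\le\dots\le x_\ell=1$ dividing $\nu$ into equal parts.

Following \citet{newman1964}, define
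\[
\Gamma(u)=\prod_{j=0}^L(u+2^{-j})^L,\qquad\varsigma(u)=\frac{\Gamma(u)^2}{\Gamma(u)^2+\Gamma(-u)^2}\in[0,1].
\]
For $2^{-L}\le u\le1$, some $j$ has $|u-2^{-j}|\le(u+2^{-j})/3$. Hence $\varsigma(-u)=1-\varsigma(u)\le9^{-L}$.

Put $\varsigma_j=\varsigma(x-x_j)$ for $1\le j<\ell$, and $\varsigma_\ell=0$. The functions $\pi_j=\varsigma_1\cdots\varsigma_{j-1}(1-\varsigma_j)$ are nonnegative and sum to $1$. Each satisfies $\pi_j\le9^{-L}$ on $[0,1]$ outside
\[
I_j=[x_{j-1}-2^{-L},\,x_j+2^{-L}].
\]
Let $\Delta(x)>0$ be the product of the denominators of $\varsigma_1,\dots,\varsigma_{\ell-1}$. Then $\Delta$ and all $\pi_j\Delta$ are polynomials in $x$ of degree at most $n'$.

Set $w=|q_0|^2(1+y^2)^{n'}\Delta/|q_1|^2$ on the imaginary axis. Pick $j$ with $\int\pi_jw\,d\mu\ge\ell^{-1}\int w\,d\mu$, and define
\[
P(iy)=(1+y^2)^{n'}(\pi_j+9^{-L})\Delta .
\]
This is a positive polynomial in $y^2$ of degree at most $n'$, so it is admissible in step (2). It gives $\re\Phi=(\pi_j+9^{-L})w$. By \eqref{eq:leak},
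\[
\int_{x\notin I_j}|v|\,d\mu\le2\sqrt{2\ell}\,3^{-L}.
\]
Under $\mu$ the variable $x$ has the arcsine law, so the two margins of $I_j$ have $\mu$-measure $\mathcal O(2^{-L/2})$. Using \eqref{eq:numu} for the margins and for the complement of $I_j$,
\[
\int|v|\,d\nu\lesssim\frac{\nu(\R)}\ell+2^{-L/10}+(\sqrt\ell\,3^{-L})^{1/5}
\lesssim\frac{\log^2n}nJ_{\lfloor n/2\rfloor}+n^{-A}.
\]
Together with \eqref{eq:remove}, this completes the proof. \qed

\subsection{The Upper Bound in Theorem~\ref{thm:rates}}

Let $\rho\in\Kc$ and $r\in\Tc_m(\rho)$. A global minimizer is a critical point, so we use the notation and results of Appendix~\ref{app:crit}.

\medskip\noindent\textbf{(1) The case $b>1/2$.}
Given $z\in\mathbb C_+$, take a Blaschke product $B_z$ of degree at most $2$ that vanishes at $z$. Then $k_z\in K_{B_z}$, so
\[
J_{m+2}\le\|M_{B_z}^*h\|^2\le J_m-|\ip h{k_z}|^2 .
\]
By Propositions~\ref{prop:bench} and~\ref{prop:returns}, for a suitable constant $C$,
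\begin{equation}\label{eq:bloch}
2\re z\,|H(z)|^2\le\lambda:=Cm^{-2s-1}\log^Cm\qquad(z\in\mathbb C_+).
\end{equation}

We claim that for $T\ge1$ and $Y\ge2$,
\begin{equation}\label{eq:local}
\|h\|_{L^2(T,2T)}\lesssim\sqrt{\lambda TY}+T^{-b}Y^{-a}.
\end{equation}
Write $h$ as $(I-A_Y)^\alpha h$ plus a fixed linear combination of the $A_Y^kh$, $1\le k\le\alpha$. By commutation and \eqref{eq:AY},
\[
\|S_T(I-A_Y)^\alpha h\|\le Y^{-\alpha}\|A_Y^\alpha S_T\rho^{(\alpha)}\|\lesssim T^{-b}Y^{-a}.
\]
Here we use the $L^1$ bound in \eqref{eq:AY} for $\Kc_{\rm I}$ and the $L^2$ bound for $\Kc_{\rm P}$. For the other terms, put $Y'=Y-1/T\ge Y/2$. Then $e^{-t/T}A_Y^kh=(Y/Y')^kA_{Y'}^k(e^{-t/T}h)$. By \eqref{eq:toeplitz} and \eqref{eq:bloch},
\[
\|e^{-t/T}A_Y^kh\|^2\lesssim\int_\R\frac{Y'^2}{Y'^2+y^2}\,|H(1/T+iy)|^2\,dy\lesssim\lambda TY .
\]
This proves \eqref{eq:local}.

Let $T_*=\lambda^{-1/(2b+1)}$, which exceeds $1$ for large $m$. For $1\le T\le T_*$, take $Y=2(T_*/T)^{(2b+1)/(2a+1)}$ in \eqref{eq:local}. This gives
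\[
\sqrt T\,\|h\|_{L^2(T,2T)}\lesssim T^{1/2-b}(T/T_*)^{a(2b+1)/(2a+1)} .
\]
The right side is a power of $T$, so it is largest at $T=1$ or at $T=T_*$. In \eqref{eq:L1}, the terms with $T>T_*$ sum to $\mathcal O(T_*^{1/2-b})$, by \eqref{eq:tail} and \eqref{eq:shift}. The terms with $T<1$ sum to $\mathcal O(\sqrt{J_m})$. Therefore
\[
\|\rho-r\|_1\lessapprox m^{-s}+\lambda^{a/(2a+1)}+\lambda^{(2b-1)/(4b+2)}\lessapprox m^{-\kappa},
\]
because $\kappa=(2s+1)\min\bigl\{\frac a{2a+1},\frac{2b-1}{4b+2}\bigr\}\le s$.

\medskip\noindent\textbf{(2) The case $b\le1/2$.}
Here $\Kc=\Kc_{\rm I}$, $\omega\le1/2$ and $\kappa=\omega-1/2$. By \eqref{eq:tail}, \eqref{eq:shift} and \eqref{eq:dyadic}, we have $\|f\|_{L^2(T,2T)}\lesssim T^{-\omega}$ for dyadic $T\ge1$. Since also $\|f\|\lesssim1$,
\[
\int_0^m|f|\lessapprox m^{1/2-\omega}.
\]
As $\int_m^\infty|\rho|\le m^{-\omega}$, it remains to bound $\int_m^\infty|r|$.

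Let $\re z=1/T$ and $u(t)=e^{-\bar zt}$, so that $u*u=te^{-\bar zt}$. Then $H'(z)=-\ip\rho{u*M_Bu}$. Since $M_B$ is a causal isometry,
\[
|(u*M_Bu)(t)|\le\|u\|_{L^2(0,t)}^2\le\min\{t,T\}.
\]
Hence $|H'(z)|\le\int|\rho(t)|\min\{t,T\}\,dt\le2T^{1-\omega}$. Replacing $B$ by $B^2$ or by $1$ gives the same bound for $G'$ and $(\Lc\rho)'$. Lemma~\ref{lem:ML} implies $F'=2BH'-B^2G'$. Thus
\[
|(\Lc r)'(z)|\le8T^{1-\omega}\qquad\text{on }\re z=1/T .
\]

Now let $\phi(t)=te^{-t/T}r(t)\in\Rc_{2m}$. The Hankel operator on $L^2(0,\infty)$ with kernel $\phi(t+t')$ has rank at most $2m$. Its norm is at most $\sup_y|\Lc\phi(iy)|\le8T^{1-\omega}$. Its squared Hilbert--Schmidt norm therefore satisfies
\[
\int_0^\infty t^3e^{-2t/T}r(t)^2\,dt\le128\,mT^{2-2\omega}.
\]
By the Cauchy--Schwarz inequality, $\int_T^{2T}|r|\lesssim\sqrt m\,T^{-\omega}$. Summing over $T=m,2m,4m,\dots$ gives $\int_m^\infty|r|\lesssim m^{1/2-\omega}$, as required. \qed

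\end{document}
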